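# Exact and minimax inference for stepped wedge experiments with a fixed number of clusters and randomized crossover times

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based theory for stepped wedge cluster randomized experiments (SW-CREs) usually lets the number of clusters grow, although many trials have a few large clusters. We fix the number of clusters $I$ and allow arbitrary potential outcomes in $[0,1]$, assuming no anticipation and no interference between clusters. We consider weighted average treatment effects that give each cluster a fixed positive share, with weights that may depend on the assignment but not on the outcomes. Some such effect is uniformly consistently estimable if and only if the most likely crossover position of every cluster has vanishing probability. Weights fixed in advance never suffice. We give a closed-form estimator for an effect whose weights decay harmonically after crossover. For binary outcomes, its scaled error in each cluster has exactly the hyperbolic secant distribution, whatever the secular trend. This yields finite-sample confidence intervals when crossover times are independent. The same distribution gives the asymptotic minimax risk over all non-adaptive designs, all such estimands and all estimators, for every even convex loss of polynomial growth. With equal shares and $N$ individuals per cluster, the minimax mean squared error is $\{1+o(1)\}\pi^2/(4I\log^2N)$.

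## 1 Introduction

In a stepped wedge cluster randomized experiment (SW-CRE), each cluster moves once from control to treatment, at a time chosen by randomization (Hussey and Hughes, 2007). The clusters are often hospitals or districts, so they tend to be few and large. In the review of Nevins et al. (2024), the median trial had 11 clusters. Since later individuals are more likely to be treated, any analysis must separate the treatment effect from secular trends, and these trends can differ across clusters.

Chen and Li (2025a) defined weighted average treatment effects for SW-CREs and proved finite population central limit theorems for their estimators. Their theory and its extension to dynamic effects (Chen and Li, 2025b) let the number of clusters tend to infinity. The same is true of the model-robust methods of Wang et al. (2024) and Fang et al. (2025), and of the design-based asymptotics of Roth and Sant'Anna (2023). Chen and Li (2025a, Section 6) asked for a theory in which the number of clusters is fixed and the cluster sizes grow. The difficulty is that each cluster is randomized only once, and an unrestricted trend can imitate a treatment effect exactly.

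In this article, we develop such a theory for bounded outcomes, under no anticipation and no interference between clusters. First, we determine when consistent estimation is possible. The crossover time of each cluster must be spread over many positions, and the weights of the estimand must follow the crossover. Second, we construct an estimator whose scaled error, for binary outcomes, has a hyperbolic secant distribution exactly. This law replaces the central limit theorem, holds even for one cluster, and allows effects to depend on treatment duration. Third, we prove a matching lower bound. For given cluster shares, no non-adaptive design, outcome-independent choice of weights and estimator has a smaller limiting worst-case risk under any even convex loss of polynomial growth. The bound is attained by a conventional SW-CRE in which each crossover time is also randomized within its period.

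Our work connects three lines of research. Randomized start times are established in single-case research (Marascuilo and Busk, 1988; Koehler and Levin, 1998), where they are used to test sharp null hypotheses. Chen (2026) extended these tests to bounded and quantile nulls under duration irrelevance, and studied their power with a fixed number of units. We address estimation of average effects. The closest mathematical precedent is selective prediction. Drucker (2013) showed that the mean of an arbitrary bounded sequence of length $n$, over a randomly chosen future window, can be predicted with mean squared error $O(1/\log n)$. Qiao and Valiant (2019) proved that this order is sharp. For weighted means and non-adaptive prediction times, our results give the order $1/\log^2n$ and its exact constant. Finally, the analytic fact behind our exact law is classical: the distribution of the Hilbert transform of an indicator depends only on the measure of the set (Boole, 1857; Stein and Weiss, 1959). Its use as a randomization distribution, and the matching minimax theorem, appear to be new.

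Section 2 introduces the designs and estimands. Section 3 presents the estimator, its properties and confidence intervals. Section 4 gives numerical illustrations, and Section 5 discusses limitations. Proofs are in the Appendices.

## 2 Notation and Estimands

### 2.1 Assumptions for designs with randomized crossover times

Cluster $i\in\{1,\ldots,I\}$ includes $N_i$ individuals over the whole study, and $N=\max_iN_i$. We index individuals by $k$ in order of arrival. Who arrives, and when, is assumed to be unaffected by the assignment. Let $A_i\in\{1,\ldots,N_i+1\}$ be the crossover position, so that individual $k$ is treated if and only if $k\ge A_i$. All potential outcomes and covariates are fixed.

**Assumption 1** (Potential outcomes). The outcome of individual $k$ in cluster $i$ is $Y_{ik}=Y_{ik}^{A_i}$, where $Y_{ik}^a\in[0,1]$ does not depend on the assignments of other clusters. For all $a>k$, $Y_{ik}^a=Y_{ik}(0)$.

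**Assumption 2** (Non-adaptive randomization). The vector $\boldsymbol A=(A_1,\ldots,A_I)$ is drawn from a known distribution, called the design, that does not depend on the potential outcomes.

These two assumptions hold throughout. The next one, from Chen and Li (2025a), is used only where stated.

**Assumption 3** (Duration irrelevance). For all $a\le k$, $Y_{ik}^a=Y_{ik}(1)$.

Let $\mathcal Y$ be the set of potential outcome arrays satisfying Assumption 1. Let $\mathcal Y_0\subset\mathcal Y$ contain those that are binary and satisfy Assumption 3. Define

$$
p_i(a)=\mathbb P(A_i=a),\qquad e_{ik}=\mathbb P(A_i\le k),\qquad H_i=-\log p_i(A_i).
$$

Thus $e_{ik}$ is the propensity score, with $e_{i0}=0$ and $e_{i,N_i+1}=1$, and the mean of $H_i$ is the entropy of $A_i$. Summing over the at most $N_i+1$ positions shows that every design satisfies

$$
\mathbb P\{H_i>\log(N_i+1)+x\}\le e^{-x}. \tag{1}
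$$

Let $V_1,\ldots,V_I$ be independent uniform variables on $(0,1)$, independent of $\boldsymbol A$, and set $U_i=e_{i,A_i}-V_i\,p_i(A_i)$. Then $U_i$ is uniform on $(0,1)$, and $e_{i,A_i-1}<U_i<e_{i,A_i}$.

In a standard SW-CRE with $J$ rollout periods, $A_i$ takes only $J+1$ values. Our leading example is the *jittered SW-CRE*, a version of the regulated randomization of Koehler and Levin (1998). Clusters are first allocated to adoption periods as usual. Each cluster then independently crosses over at a uniformly drawn time within its adoption period.

We analyze this design conditionally on the first stage, so that the $A_i$ are independent. Here $e_{ik}$ is the fraction of the adoption period that has elapsed when individual $k$ arrives. We can take $U_i$ to be the fraction that has elapsed at crossover, so no extra randomization is needed.

### 2.2 Causal estimands

Define the individual effect $\tau_{ik}=Y_{ik}^{\min(A_i,k)}-Y_{ik}(0)$. For a treated individual, this is the effect at the realized treatment duration. Under Assumption 3, it equals $Y_{ik}(1)-Y_{ik}(0)$ for everyone. Fix cluster shares $c_i>0$ with $\sum_ic_i=1$, and consider

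$$
\tau_w=\sum_{i=1}^I\sum_{k=1}^{N_i}w_{ik}\tau_{ik},\qquad w_{ik}\ge0,\qquad \sum_{k=1}^{N_i}w_{ik}=c_i. \tag{2}
$$

The weights may depend on $\boldsymbol A$ and on auxiliary random numbers, but not on the outcomes. Nonrandom weights give the estimands of Chen and Li (2025a), including their individual-, period- and cell-average effects. Assignment-dependent weights include effects on the treated, as in Rosenbaum (2001).

An estimator is any function of $\boldsymbol A$, the auxiliary random numbers, the covariates and the observed outcomes. There are two obstacles to consistency when $I$ is fixed.

**Proposition 1.** *The following hold for every design and every estimator $\widetilde\tau$.*

*(a) If the weights are nonrandom, then $\sup_{\mathcal Y_0}\mathbb E(\widetilde\tau-\tau_w)^2\ge\sum_ic_i^2/16\ge1/(16I)$.*

*(b) For any weights and any cluster $i$, $\sup_{\mathcal Y_0}\mathbb P(|\widetilde\tau-\tau_w|\ge c_i/2)\ge\max_ap_i(a)/2$.*

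Part (a) shows that the weights must be random unless the effects are restricted. Part (b) shows that a fixed calendar of steps prevents consistency for every estimand in (2), since then $\max_ap_i(a)\ge1/(J+1)$. Qiao and Valiant (2019) noted analogous obstacles in prediction. The proof is in Appendix A.

## 3 Point and interval estimation with harmonic weights

### 3.1 Estimator formulation

Introduce the placeholder $Y_{i0}=Y_{i0}(0)=0$. For $k=0,\ldots,N_i$, define

$$
\omega_{ik}=\log\left|\frac{\cos\pi U_i-\cos\pi e_{i,k+1}}{\cos\pi U_i-\cos\pi e_{ik}}\right|,
$$

and let

$$
T_i=\sum_{k=0}^{N_i}\omega_{ik}\Big(Y_{ik}-\frac12\Big),\qquad L_i=\sum_{k=A_i}^{N_i}\omega_{ik}. \tag{3}
$$

The placeholder has weight zero if the first individual is never treated. Suppose $A_i$ is uniform on a long run of consecutive positions. Near the crossover, $|\omega_{ik}|$ is then roughly the reciprocal of the distance from $k$ to the crossover, and $T_i$ is a harmonically weighted contrast of later and earlier outcomes.

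When $L_i>0$, set

$$
\tau_i=\frac1{L_i}\sum_{k=A_i}^{N_i}\omega_{ik}\tau_{ik},
$$

and let $\widehat\tau_i$ be $T_i/L_i$ truncated to $[-2,2]$. The truncation serves only to control moments. When $L_i=0$, set $\tau_i=\tau_{iN_i}$ and $\widehat\tau_i=0$. The *harmonic-average treatment effect* and its estimator are

$$
\tau^{har}=\sum_{i=1}^Ic_i\tau_i,\qquad \widehat\tau=\sum_{i=1}^Ic_i\widehat\tau_i .
$$

**Proposition 2.** *The following hold for every design.*

*(a) $\omega_{ik}\ge0$ for $k\ge A_i$, so $\tau^{har}$ belongs to the class (2). Moreover,*

$$
T_i-L_i\tau_i=R_i,\qquad\text{where}\quad R_i=\sum_{k=0}^{N_i}\omega_{ik}\Big\{Y_{ik}(0)-\frac12\Big\}. \tag{4}
$$

*(b) $\mathbb P(|L_i-H_i|>x)\le5e^{-x/2}$ for all $x>0$.*

The error of $T_i/L_i$ is therefore $R_i/L_i$. Its denominator is observed and is close to $H_i$. Its numerator, the scaled error, involves only the control potential outcomes. The proof is in Appendix A.

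### 3.2 Theoretical properties

Let $S$ have the hyperbolic secant density $1/(\pi\cosh x)$. Equivalently, $S=\log|C|$ for a standard Cauchy variable $C$. Its characteristic function is $1/\cosh(\pi t/2)$ and its variance is $\pi^2/4$. Write $S_c=\sum_ic_iS_i$, where the $S_i$ are independent copies of $S$.

**Theorem 1** (Exact randomization distribution). *The following hold for every design, all cluster sizes and every array in $\mathcal Y$.*

*(a) If the control potential outcomes of cluster $i$ are binary, then $R_i$ has exactly the distribution of $S$.*

*(b) For every nonnegative convex $\psi$, $\mathbb E\psi(R_i)\le\mathbb E\psi(S)$. If $A_1,\ldots,A_I$ are independent, then also $\mathbb E\psi(\sum_ic_iR_i)\le\mathbb E\psi(S_c)$.*

The law in (a) depends neither on the prevalence of the outcome nor on its arrangement in time. Drift, seasonality and abrupt shocks all give the same distribution, and there is no variance to estimate. The proof is in Appendix B.

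**Remark 1.** Covariates can be used by replacing $1/2$ in (3) and (4) with predictions $m_{ik}$ that do not depend on the assignment. Appendix B shows that $R_i$ then has mean zero and variance $\pi^2\sum_{k=0}^{N_i}p_i(k+1)\{Y_{ik}(0)-m_{ik}\}^2$. Its distribution is generally no longer pivotal.

We next consider sequences of finite populations and designs, with $I$ and the shares fixed. We call $\widetilde\tau$ uniformly consistent for $\tau_w$ if $\sup_{\mathcal Y}\mathbb P(|\widetilde\tau-\tau_w|>x)\to0$ for every $x>0$.

**Theorem 2** (Consistency and limit distribution).

*(a) There exist weights in (2) and a uniformly consistent estimator of $\tau_w$ if and only if $\max_{i,a}p_i(a)\to0$. In that case, $\widehat\tau$ is uniformly consistent for $\tau^{har}$.*

*(b) Suppose that the $A_i$ are independent and that, for constants $\eta\to\infty$, $H_i/\eta\to1$ in probability for every $i$. Then, for every sequence of arrays with binary control potential outcomes,*

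$$
\eta(\widehat\tau-\tau^{har})\xrightarrow{d}S_c .
$$

Our main result shows that this limit cannot be improved by changing the estimator, the weights or the design.

**Theorem 3** (Minimax risk). *Let $\eta\to\infty$, and let $\psi$ be nonnegative, even and convex, with at most polynomial growth. Suppose that*

$$
\mathbb P\Big\{\max_iH_i>(1+x)\eta\Big\}\to0\quad\text{for every }x>0. \tag{5}
$$

*(a) For every choice of weights in (2) and every estimator $\widetilde\tau$,*

$$
\liminf\ \sup_{\mathcal Y_0}\ \mathbb E\psi\{\eta(\widetilde\tau-\tau_w)\}\ \ge\ \mathbb E\psi(S_c).
$$

*(b) If in addition the $A_i$ are independent and $\max_{i,a}p_i(a)\le e^{-\{1-o(1)\}\eta}$, then*

$$
\lim\ \sup_{\mathcal Y}\ \mathbb E\psi\{\eta(\widehat\tau-\tau^{har})\}\ =\ \mathbb E\psi(S_c).
$$

Theorems 2 and 3(b) are proved in Appendix C, and Theorem 3(a) in Appendix D.

By (1), condition (5) holds for *every* design when $\eta=\log N$. If $\log N_i/\log N\to1$ for all $i$, independent uniform crossover positions satisfy the conditions of (b). In that case, as $N\to\infty$,

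$$
\inf_{\text{design}}\ \inf_{w}\ \inf_{\widetilde\tau}\ \sup_{\mathcal Y}\ \mathbb E(\widetilde\tau-\tau_w)^2=\{1+o(1)\}\,\frac{\pi^2\sum_ic_i^2}{4\log^2N}. \tag{6}
$$

The jittered SW-CRE with fixed $J$ also attains (6), provided the longest stretch without an arrival in any cluster-period is at most a fraction $N^{-1+o(1)}$ of that period. The lower bound uses only arrays satisfying Assumption 3, whereas the upper bound does not need it. Assuming duration irrelevance therefore brings no first-order gain in this problem.

Estimands with nonrandom weights can be recovered if the effects are stable over time, while the trends remain arbitrary. Divide each cluster into consecutive blocks, allow crossovers only between blocks, and apply Section 3.1 to the block means.

**Corollary 1.** *Suppose Assumption 3 holds and the block-level design satisfies the conditions of Theorem 3(b). Let $\tau^{fix}=\sum_ic_i\overline\tau_i$ be an estimand (2) with nonrandom weights, where $\overline\tau_i$ is the weighted mean effect in cluster $i$. The shares may vary along the sequence. Let $\Delta$ be the largest absolute difference between a block's mean effect and the $\overline\tau_i$ of its cluster. If $\eta\Delta\to0$, then*

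$$
\mathbb E(\widehat\tau-\tau^{fix})^2\le\{1+o(1)\}\,\frac{\pi^2\sum_ic_i^2}{4\eta^2}.
$$

For example, suppose individuals have independent potential outcomes with means $\mu_{ik}+z\theta_i$ under condition $z$. The trends $\mu_{ik}$ are unrestricted, and $\theta_i$ may depend on cluster size. Let all cluster-period sizes be of order $N$, and use blocks of size of order $\log^4N$. Hoeffding's inequality and a union bound give $\Delta=O_{\mathbb P}(\log^{-3/2}N)$ for each of the three estimands of Chen and Li (2025a). Thus $\Delta\log N\to0$ in probability.

### 3.3 Interval estimation

Let $q_\alpha$ be the $1-\alpha$ quantile of $|S_c|$, and let $\overline q_\alpha=\mathbb E(|S_c|\mid|S_c|>q_\alpha)$. Under the conditions of Theorem 2(b), the interval $\widehat\tau\pm q_\alpha/\eta$ covers $\tau^{har}$ with limiting probability $1-\alpha$.

For a finite-sample statement, we pool the clusters before normalizing. Define

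$$
L=\sum_ic_iL_i,\qquad \tau^{pool}=\frac{\sum_ic_iL_i\tau_i}{L},\qquad \mathcal C(q)=\frac{\sum_ic_iT_i}{L}\pm\frac qL .
$$

If $L=0$, take $\tau^{pool}=\tau^{har}$ and $\mathcal C(q)=[-1,1]$. When $L>0$, the target is a convex combination of effects on treated individuals. Its cluster shares $c_iL_i/L$ are random, and they converge to $c_i$ under the conditions of Theorem 2(b).

**Corollary 2.** *Suppose the $A_i$ are independent. For every $I\ge1$ and all cluster sizes, the following hold.*

*(a) If the control potential outcomes are binary, then*

$$
1-\alpha\le\mathbb P\{\tau^{pool}\in\mathcal C(q_\alpha)\}\le1-\alpha+\mathbb P(L=0).
$$

*(b) For every array in $\mathcal Y$, $\mathbb P\{\tau^{pool}\in\mathcal C(\overline q_\alpha)\}\ge1-\alpha$.*

If each $A_i$ is uniform on $n$ positions, then $\mathbb P(L=0)=n^{-I}$ and $L=\log n+O_{\mathbb P}(1)$. With equal shares, the Cauchy–Schwarz inequality gives $\overline q_\alpha\le\pi/(2\sqrt{\alpha I})$. The length in (b) is thus $O_{\mathbb P}\{1/(\sqrt I\log n)\}$. The next result, proved in Appendix E, shows that this order is unavoidable.

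**Proposition 3.** *For each $\alpha<1/2$ there is a constant $C_\alpha>0$ with the following property. Suppose each $A_i$ takes at most $n$ values. If an interval covers an estimand (2) with probability at least $1-\alpha$ for all arrays satisfying Assumptions 1 and 3, then its worst-case expected length is at least $C_\alpha/\{\sqrt I\log(n+1)\}$. The same holds if the shares depend on the assignment and the auxiliary random numbers.*

## 4 Numerical illustrations

Theorem 1 can be checked by hand in a small case. Take one cluster with $A$ uniform on $\{2,3\}$, so that only individuals 1 and 2 receive weight. If their control outcomes agree, then $R=\pm\log\cot(\pi U/2)$. If they differ, then $R=\pm\log|\tan\pi U|$. All four variables are distributed as $\log|C|$. For one cluster, $q_\alpha=\log\cot(\pi\alpha/4)$, which is $3.24$ at $\alpha=0.05$.

Table 1 evaluates the leading term of the minimax root mean squared error in (6). The entries come from the formula and are not simulated risks. The last column is the lower bound for nonrandom weights from Proposition 1(a), which applies at every cluster size.

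**Table 1.** Values of $\pi/(2\sqrt I\log N)$ and $1/(4\sqrt I)$, for equal shares.

| $I$ | $N=10^2$ | $N=10^3$ | $N=10^4$ | $1/(4\sqrt I)$ |
|---|---|---|---|---|
| 1 | 0.341 | 0.227 | 0.171 | 0.250 |
| 4 | 0.171 | 0.114 | 0.085 | 0.125 |
| 11 | 0.103 | 0.069 | 0.051 | 0.075 |
| 22 | 0.073 | 0.048 | 0.036 | 0.053 |

## 5 Discussion

We have determined the worst-case precision that non-adaptive randomization can provide in an SW-CRE with a fixed number of clusters and bounded outcomes. With a fixed calendar of steps, larger clusters do not give consistency. With finely randomized crossover times they do, at a rate governed by the log-probabilities $H_i$. The hyperbolic secant law is both the exact error distribution for binary outcomes and the asymptotic minimax bound.

The results have several limitations. First, the rate is logarithmic, so small effects still require many clusters or assumptions on the trends. Theorem 3 shows that no estimator avoids this cost. Second, the harmonic-average effect emphasizes early exposure. With $n$ equally likely consecutive positions, about half of its weight falls on the first $\sqrt n$ treated individuals. It is most relevant for interventions that start promptly, and it need not represent a slowly developing effect. Third, the lower bounds do not cover designs or weights chosen from the observed outcomes. Finally, we do not claim optimality under the additional assumption of Corollary 1, and Proposition 3 gives the optimal order of interval length but not its constant.

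## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (a) Choose a weighted median $m_i$, so that both $\sum_{k\le m_i}w_{ik}$ and $\sum_{k\ge m_i}w_{ik}$ are at least $c_i/2$. Take independent fair bits $\beta_i,\beta_i'$ and set

$$
Y_{ik}(1)=\beta_i\,\mathbb I\{k\le m_i\},\qquad Y_{ik}(0)=\beta_i'\,\mathbb I\{k\ge m_i\}.
$$

If $A_i\le m_i$, the data do not involve $\beta_i'$. Otherwise they do not involve $\beta_i$. Given the data, each cluster therefore contributes to $\tau_w$ an independent fair bit whose coefficient has magnitude at least $c_i/2$. The posterior variance is at least $\sum_ic_i^2/16$, and the maximum risk is at least the Bayes risk.

(b) Fix $i$ and $a$, and set all outcomes in other clusters to zero. Compare the array with $Y_{ik}(0)=0$ and $Y_{ik}(1)=1$ to the array with $Y_{ik}(0)=Y_{ik}(1)=\mathbb I\{k\ge a\}$. Their estimands are $c_i$ and $0$, and their data coincide when $A_i=a$. The two error probabilities therefore sum to at least $p_i(a)$. ∎

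**Proof of Proposition 2.** We omit the cluster index.

(a) For $k\ge A$ we have $U<e_k\le e_{k+1}$. Since the cosine decreases on $[0,\pi]$, $\omega_k\ge0$. Identity (4) follows from $Y_k=Y_k(0)+\mathbb I\{k\ge A\}\tau_k$.

(b) The sum defining $L$ telescopes:

$$
L=\log\frac{1+\cos\pi U}{\cos\pi U-\cos\pi e_A}.
$$

The denominator equals $2\sin\{\pi(e_A+U)/2\}\sin\{\pi(e_A-U)/2\}$, and $e_A-U=Vp(A)$. It is at most $\pi p(A)$. By concavity, the first sine is at least $\frac12\sin\pi U$ and the second is at least $Vp(A)$. Hence

$$
\log\frac{1+\cos\pi U}{\pi}\le L-H\le\log\frac{2}{V\sin\pi U}.
$$

Since $1+\cos\pi U\ge2(1-U)^2$, the left side is below $-x$ with probability at most $\sqrt{\pi/2}\,e^{-x/2}$. The right side exceeds $x$ only if $V<e^{-x/2}$ or $\sin\pi U<2e^{-x/2}$. Since $\sin\pi U\ge2\min(U,1-U)$, this has probability at most $3e^{-x/2}$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 2

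**Proof of Theorem 1.** We omit the cluster index and write $\mathrm i$ for the imaginary unit. Put $y_k=Y_k(0)-1/2$ and $\vartheta_k=\pi e_k$. On the open unit disc, using the principal logarithm, define

$$
\lambda_k(z)=\operatorname{Log}(1-ze^{\mathrm i\vartheta_k})+\operatorname{Log}(1-ze^{-\mathrm i\vartheta_k}),\qquad F=\sum_ky_k(\lambda_{k+1}-\lambda_k).
$$

The function $F$ is analytic and has bounded imaginary part. It satisfies $F(0)=0$ and $F(\bar z)=\overline{F(z)}$, and it extends continuously to all but finitely many points of the circle.

The argument of $1-e^{\mathrm ix}$ is $(x-\pi)/2$ for $0<x<2\pi$, and $(x+\pi)/2$ for $-2\pi<x<0$. Therefore, for $\phi\in(0,\pi)$ with $\phi\ne\vartheta_k$,

$$
\lambda_k(e^{\mathrm i\phi})=\log|2(\cos\phi-\cos\vartheta_k)|+\mathrm i\big(\phi-\pi\,\mathbb I\{\vartheta_k<\phi\}\big).
$$

Since $e_{A-1}<U<e_A$, it follows that $F(e^{\mathrm i\pi U})=R+\mathrm i\pi y_{A-1}$.

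For real $t$, the function $e^{\mathrm itF}$ is bounded and analytic. By the mean value property and dominated convergence, its average over the circle is 1. Pairing $\phi$ with $-\phi$ gives

$$
\mathbb E\big\{e^{\mathrm itR}\cosh(\pi t\,y_{A-1})\big\}=1. \tag{7}
$$

For binary outcomes, $|y_{A-1}|=1/2$. Thus $\mathbb Ee^{\mathrm itR}=1/\cosh(\pi t/2)$, which proves (a).

For (b), each expectation on the left is a convex function of the array of control outcomes, which ranges over a cube. By (a), it equals the stated bound at every vertex. For the sum, this also uses the independence of the $U_i$. The bound therefore holds on the whole cube. ∎

Identity (7) holds for arbitrary real $y_k$. Also, $R$ has all moments, because its singularities as a function of $U$ are logarithmic. Differentiating (7) at $t=0$ gives $\mathbb ER=0$ and $\mathbb ER^2=\pi^2\mathbb Ey_{A-1}^2$, which proves Remark 1.

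**Proof of Corollary 2.** Write $R_c=\sum_ic_iR_i$. By (4), when $L>0$ the interval $\mathcal C(q)$ covers $\tau^{pool}$ if and only if $|R_c|\le q$. When $L=0$ it always covers. Part (a) follows because $R_c$ is distributed as $S_c$. For (b), Markov's inequality and Theorem 1(b) give

$$
\mathbb P(|R_c|>\overline q_\alpha)\le\frac{\mathbb E(|R_c|-q_\alpha)_+}{\overline q_\alpha-q_\alpha}\le\frac{\mathbb E(|S_c|-q_\alpha)_+}{\overline q_\alpha-q_\alpha}=\alpha.\qquad∎
$$

## Appendix C: Proofs of Theorem 2, Theorem 3(b) and Corollary 1

**Proof of Theorem 2.** Necessity in (a) follows from Proposition 1(b). For sufficiency, $H_i\ge-\log\max_ap_i(a)\to\infty$, so $L_i\to\infty$ in probability by Proposition 2(b). When $L_i>0$ we have $|\widehat\tau_i-\tau_i|\le|R_i|/L_i$. The convergence is uniform because $\mathbb ER_i^2\le\pi^2/4$ and $L_i$ does not involve the outcomes.

In (b), $L_i/\eta\to1$ in probability. There is no truncation when $|R_i|\le L_i$, an event whose probability tends to one. The claim follows from Theorem 1(a) and Slutsky's theorem. ∎

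**Proof of Theorem 3(b).** The hypotheses and Proposition 2(b) imply that $L_i/\eta\to1$ in probability. Let $\mathcal E$ be the event that $L_i\ge\eta/2$ and $|R_i|\le\eta/2$ for all $i$. Eventually $H_i\ge5\eta/6$, so $\mathbb P(L_i<\eta/2)\le5e^{-\eta/6}$. Theorem 1(b) bounds every moment of $R_i$. Hence $\mathbb P(\mathcal E^c)$ decays faster than any power of $\eta$, uniformly over $\mathcal Y$.

Let $\Xi=\eta(\widehat\tau-\tau^{har})-R_c$. On $\mathcal E$,

$$
\Xi=\sum_ic_i(\eta/L_i-1)R_i,\qquad |\eta/L_i-1|\le1 .
$$

On $\mathcal E^c$, $|\Xi|\le3\eta+|R_c|$. The Cauchy–Schwarz inequality and bounded convergence give $\mathbb E|\Xi|^r\to0$ for every $r\ge1$, uniformly over arrays and shares.

A convex function of polynomial growth satisfies $|\psi(x+y)-\psi(x)|\le C|y|(1+|x|+|y|)^r$ for some $C$ and $r$. Thus, uniformly over $\mathcal Y$,

$$
\mathbb E\psi\{\eta(\widehat\tau-\tau^{har})\}=\mathbb E\psi(R_c)+o(1).
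$$

By Theorem 1, the supremum of $\mathbb E\psi(R_c)$ is $\mathbb E\psi(S_c)$. ∎

**Proof of Corollary 1.** Each $\tau_i$ is a convex combination of block mean effects, so $|\tau^{har}-\tau^{fix}|\le\Delta$. By Minkowski's inequality, the $L^2$ norm of $\eta(\widehat\tau-\tau^{fix})$ is at most $(\pi/2)(\sum_ic_i^2)^{1/2}+(\mathbb E\Xi^2)^{1/2}+\eta\Delta$. The last two terms tend to zero, while $\sum_ic_i^2\ge1/I$. ∎

## Appendix D: Proof of Theorem 3(a)

We construct a prior on $\mathcal Y_0$. For each assignment, we then find a transformation that preserves the prior and the observed data but changes the estimand. The prior is a martingale on a tree, as in Qiao and Valiant (2019). Its increments use the square-root factorization of the triangular matrix of ones (Bennett, 1977; Fichtenberger et al., 2023). Stopping it at the outcome bounds is suggested by the Brownian treatment of conjugate functions in Davis (1974).

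**Step 1: Reductions and constants.** The loss $\psi$ is the increasing limit of the nonnegative, even, convex, Lipschitz functions $x\mapsto\inf_y\{\psi(y)+m|x-y|\}$. By monotone convergence, we may assume that $\psi$ is Lipschitz.

By (5), there are integers $n$ with $\log n/\eta\to1$ such that the sets $\mathcal A_i=\{a:p_i(a)\ge1/n\}$ satisfy $\mathbb P(\boldsymbol A\in\prod_i\mathcal A_i)\to1$. Each $\mathcal A_i$ has at most $n$ elements. We condition on $\boldsymbol A$ and the auxiliary random numbers. Since $\psi\ge0$, it suffices to find one prior under which

$$
\mathbb E\psi\{\eta(\widetilde\tau-\tau_w)\}\ge\mathbb E\psi(S_c)-o(1), \tag{8}
$$

uniformly over fixed $\boldsymbol a\in\prod_i\mathcal A_i$, fixed weights, and functions $\widetilde\tau$ of the observed outcomes.

Set

$$
D=\lceil\sqrt{\log n}\,\rceil,\qquad b=\lceil(2n+1)^{1/D}\rceil,\qquad K=\lceil D^{5/6}\rceil,
$$

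$$
\epsilon=D^{-1/3},\qquad\delta=D^{-1/6},\qquad\kappa=D^{-1/2}.
$$

Let $r_j=4^{-j}\binom{2j}{j}$ be the coefficients of $(1-x)^{-1/2}$. They satisfy $\sum_{j=0}^mr_jr_{m-j}=1$ and $r_j^2\sim1/(\pi j)$. Put

$$
\Lambda=\sum_{j=0}^{b-1}r_j^2,\qquad\Gamma=(\Lambda^2+2\kappa^{-2})^{1/2}.
$$

Then $\Lambda\sim\pi^{-1}\log b\sim D/\pi$ and $\Gamma\sim\Lambda$, so

$$
\frac{\eta}{2\Gamma(D+K+1)}\to\frac\pi2 . \tag{9}
$$

**Step 2: A Gaussian reflection.** Let $\boldsymbol G=(\xi_{2-b},\ldots,\xi_{2b},\nu_0,\ldots,\nu_b)$ be a standard Gaussian vector. For $d=1,\ldots,b$, define the linear functionals

$$
g_d(0)=\Lambda^{-1/2}\sum_{j=0}^{b-1}r_j\xi_{d-j},\qquad g_d(1)=g_d(0)+\kappa(\nu_0+\nu_d).
$$

For each $d$, the variables $g_d(0)$ and $g_d(1)-g_d(0)$ are independent centered normals with variances $1$ and $2\kappa^2$.

Given $d^*\in\{1,\ldots,b\}$, let $\boldsymbol u$ be the vector whose nonzero coordinates are

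- $-\Lambda^{1/2}r_j$ at $\xi_{d^*+1+j}$, for $0\le j<b$;
- $1/\kappa$ at $\nu_0$;
- $-1/\kappa$ at $\nu_{d^*}$.

Then $\|\boldsymbol u\|=\Gamma$. By the convolution identity, adding $\boldsymbol u$ to $\boldsymbol G$ changes $g_d(0)$ by $-\mathbb I\{d>d^*\}$ and changes $g_d(1)$ by $\mathbb I\{d<d^*\}$.

Define $\zeta=\langle\boldsymbol G,\boldsymbol u\rangle/\Gamma$ and the reflection $\boldsymbol G'=\boldsymbol G-2\zeta\boldsymbol u/\Gamma$. The vector $\boldsymbol G'$ is standard Gaussian, and

$$
g_d(1)-g_d'(1)=\frac{2\zeta}{\Gamma}\mathbb I\{d<d^*\},\qquad g_d(0)-g_d'(0)=-\frac{2\zeta}{\Gamma}\mathbb I\{d>d^*\}. \tag{10}
$$

The functionals $g_{d^*}(0)$ and $g_{d^*}(1)$ vanish on $\boldsymbol u$. The standard normal variable $\zeta$ is therefore independent of this pair.

**Step 3: The prior.** We carry out the following construction independently in each cluster. Take an ordered $b$-ary tree of depth $D+2K$, and identify each leaf with its string of digits.

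For each $a\in\mathcal A_i$, place a cut between individuals $a-1$ and $a$. The cuts divide the individuals into at most $n+1$ runs, some possibly empty. List the runs and cuts in time order. There are at most $2n+1\le b^D$ items. Assign them, in lexicographic order, to distinct leaves whose first $K$ and last $K$ digits equal 1. Each individual is placed at the leaf of its run.

Draw an offset $s_i$ uniformly from $\{0,\ldots,D+K\}$, and call levels $s_i+1,\ldots,s_i+K$ active. Give every internal node $v$ an independent copy $\boldsymbol G_v$ of $\boldsymbol G$. For $z\in\{0,1\}$, set $X_{\mathrm{root}}(z)=0$ and define the value at the $d$th child of $v$ by

$$
X_{vd}(z)=X_v(z)+\sigma_v(z)\,g_{v,d}(z).
$$

Here $\sigma_v(z)=\epsilon$ if the children of $v$ lie at an active level and $|X_v(z)|<1-\delta$. Otherwise $\sigma_v(z)=0$.

Let $X_{ik}(z)$ be the value at the leaf of individual $k$. With independent uniform variables $Q_{ik}(z)$ on $(-1,1)$, set

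$$
Y_{ik}(z)=\mathbb I\{Q_{ik}(z)\le X_{ik}(z)\}.
$$

This defines a prior on $\mathcal Y_0$ that does not depend on $\boldsymbol a$ or on the weights. Given the tree values, $Y_{ik}(z)$ has mean $(1+[X_{ik}(z)])/2$, where $[x]$ denotes $x$ truncated to $[-1,1]$.

Along any branch there are at most $K$ nonzero steps, and each starts from a point of $(-1+\delta,1-\delta)$. Every $g_{v,d}(z)$ has variance at most 3. With $Z$ standard normal, it follows that

$$
\mathbb E\big|X_{ik}(z)-[X_{ik}(z)]\big|\le K\,\mathbb E(\sqrt3\,\epsilon|Z|-\delta)_+=O\big(Ke^{-D^{1/3}/6}\big)=o(1/\eta). \tag{11}
$$

**Step 4: Two arrays with the same data.** Fix $\boldsymbol a$ and the weights. In cluster $i$, consider the path from the root to the leaf of the cut $a_i$. At each internal node $v$ on this path, apply the reflection of Step 2, with $d^*$ the child that the path takes. Leave all other random inputs unchanged, and use primes for the resulting quantities. The arrays $Y$ and $Y'$ have the same law.

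By (10), the values of $X(0)$ and $X(1)$ along the path are unchanged. The branch of an untreated individual leaves the path through a child $d<d^*$. There $g_d(0)$ is unchanged, and so are all Gaussian vectors further down that branch. Hence $Y_{ik}(0)=Y'_{ik}(0)$. The branch of a treated individual leaves through a child $d>d^*$, and likewise $Y_{ik}(1)=Y'_{ik}(1)$.

The two arrays thus give the same observed data and the same value of $\widetilde\tau$. Since $\psi$ is even and convex,

$$
\begin{aligned}
\mathbb E\psi\{\eta(\widetilde\tau-\tau_w)\}
&=\tfrac12\,\mathbb E\big[\psi\{\eta(\widetilde\tau-\tau_w)\}+\psi\{\eta(\widetilde\tau-\tau_w')\}\big]\\
&\ge\mathbb E\psi\{\eta(\tau_w-\tau_w')/2\}.
\end{aligned} \tag{12}
$$

**Step 5: Averaging.** The last expression in (12) does not involve the estimator. We apply Jensen's inequality to it three times.

First, average over the $Q_{ik}(z)$. Then remove the truncation, using (11) and the Lipschitz property of $\psi$. This gives the lower bound

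$$
\mathbb E\psi\Big(\frac\eta4\sum_{i,k}w_{ik}\big\{X_{ik}(1)-X_{ik}'(1)-X_{ik}(0)+X_{ik}'(0)\big\}\Big)-o(1).
$$

Second, condition on the offsets and on the Gaussian vectors along the paths. Suppose an individual's branch leaves the path from node $v$. All later increments on that branch are martingale differences, for both $X$ and $X'$. By (10), the term in braces has conditional mean $2\sigma_v(1)\zeta_v/\Gamma$ for an untreated individual and $2\sigma_v(0)\zeta_v/\Gamma$ for a treated one.

Let $W_i^-(l)$ and $W_i^+(l)$ be the total weights of the untreated and treated individuals whose leaves first differ from the path at digit $l$. Both vanish unless $K<l\le K+D$. Their sums over $l$, denoted $W_i^-$ and $W_i^+$, satisfy $W_i^-+W_i^+=c_i$. Write $\zeta_{im}$ and $\sigma_{im}(z)$ for the quantities at the path node whose children lie at level $s_i+m$. The lower bound becomes

$$
\mathbb E\psi\Big(\frac{\eta}{2\Gamma}\sum_i\sum_{m=1}^K\zeta_{im}\big\{\sigma_{im}(1)W_i^-(s_i+m)+\sigma_{im}(0)W_i^+(s_i+m)\big\}\Big)-o(1).
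$$

Third, average over the offsets. Given $s_i$, the triples $(g_{d^*}(0),g_{d^*}(1),\zeta)$ at the $K$ active levels are independent. Their common law depends neither on $s_i$ nor on the path. Hence the collection $\{\zeta_{im},\sigma_{im}(0),\sigma_{im}(1)\}_{m\le K}$ is independent of $s_i$. For every $m\le K$, the range of $s_i+m$ contains $\{K+1,\ldots,K+D\}$, so

$$
\mathbb EW_i^\pm(s_i+m)=\frac{W_i^\pm}{D+K+1}.
$$

With $M_i(z)=\sum_{m=1}^K\sigma_{im}(z)\zeta_{im}$, we obtain the lower bound

$$
\mathbb E\psi\Big(\frac{\eta}{2\Gamma(D+K+1)}\sum_i\big\{W_i^-M_i(1)+W_i^+M_i(0)\big\}\Big)-o(1). \tag{13}
$$

**Step 6: The limit.** The pairs $(M_i(0),M_i(1))$ are independent across clusters, and their law does not depend on $\boldsymbol a$ or the weights. We represent one such pair using independent standard Brownian motions $B_1,B_2,B_3$.

On the grid with spacing $\epsilon^2$, the increments of $B_1$, $B_1+\sqrt2\kappa B_2$ and $B_3$ have the joint law of $\epsilon g_{d^*}(0)$, $\epsilon g_{d^*}(1)$ and $\epsilon\zeta$. We may therefore take $M(z)=B_3(\rho_z)$. Here $\rho_z$ is the first grid time at which $|B_1+z\sqrt2\kappa B_2|\ge1-\delta$, capped at $K\epsilon^2$.

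Let $\rho$ be the first time that $|B_1|=1$. We have $\epsilon,\delta,\kappa\to0$ and $K\epsilon^2\to\infty$. Almost surely, $|B_1|$ is bounded away from 1 on each compact subinterval of $[0,\rho)$, and it exceeds 1 on open intervals arbitrarily soon after $\rho$. Thus $\rho_z\to\rho$ and $M(z)\to B_3(\rho)$ almost surely, for both values of $z$.

Optional stopping of the martingale $x\mapsto\cosh\{tB_1(x)\}e^{-t^2x/2}$ gives

$$
\mathbb Ee^{\mathrm itB_3(\rho)}=\mathbb Ee^{-t^2\rho/2}=1/\cosh t .
$$

Hence $(\pi/2)B_3(\rho)$ is distributed as $S$. By (9), the argument of $\psi$ in (13) converges almost surely to a copy of $S_c$. The convergence is uniform over all nonnegative splits $W_i^-+W_i^+=c_i$. Fatou's lemma, applied to the infimum of the loss over these splits, proves (8). ∎

## Appendix E: Proof of Proposition 3

The possible crossover positions divide each cluster into at most $b=n+1$ runs, some possibly empty. With this value of $b$, define $\Lambda$ and the standard normal variables $g_d(0)$ as in Appendix D, independently across clusters. Then $1\le\Lambda\le C\log(n+1)$ for an absolute constant $C$.

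Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $\theta\in[0,1]$, consider the prior that gives each individual in run $d$ the outcomes

$$
Y_{ik}(z)=\Phi\{g_d(0)+z\theta\}.
$$

Put $\gamma=(1-2\alpha)/3$. We compare $\theta=0$ with $\theta=\theta_1$, where $\theta_1=2\gamma/(\sqrt I\Lambda)\le1$.

Fix the assignment. By Step 2 of Appendix D, adding $\theta_1$ to $g_d(0)$ in all treated runs of a cluster amounts to shifting its vector $\xi$ by a vector of norm $\theta_1\Lambda$. Pinsker's inequality bounds the total variation distance between the two laws of the data by $\sqrt I\theta_1\Lambda/2=\gamma$. Under $\theta=0$ we have $\tau_w=0$. Under $\theta_1$, the interval therefore contains $0$ with probability at least $1-\alpha-\gamma$.

Choose $x$ with $4\Phi(-x)\le\gamma$. The weights sum to one and are independent of the prior. By Markov's inequality, with probability at least $1-\gamma$, at least half of the weight lies on runs with $|g_d(0)|\le x$. On this event, $\tau_w\ge\theta_1\varphi(x+1)/2$.

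Under $\theta_1$, this event occurs and the interval contains both $0$ and $\tau_w$ with probability at least $1-2\alpha-2\gamma=\gamma$. The expected length under this prior is thus at least $\gamma^2\varphi(x+1)/(\sqrt I\Lambda)$. The argument does not use the values of the shares. ∎
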